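\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1.2in,bottom=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\nG}[1]{\left\|#1\right\|_{\cG}}

\title{Beyond the oracle in selective machine learning\\ of doubly robust functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two nuisance functions of a doubly robust estimator can be chosen by minimizing a pseudo-risk, which measures how far the estimate moves when the other nuisance function runs through its library of learners. With libraries of sizes $K$ and $L$, Cui and Tchetgen Tchetgen showed that cross-validation comes within a factor $1+2\delta$ of the best learner, up to a remainder of order $\log(KL)/(\delta n)$. We show that no rule that selects or stacks learners can improve this bound in general, and that a much stronger bound holds once the choice may vary with the covariates. We construct a learner whose pseudo-risk is at most a constant times the squared Rademacher complexity of the opposing library. The bound has no oracle term, no dependence on $K$ and no logarithmic loss. It allows infinite libraries and an unknown covariate distribution, and a lower bound shows that it is minimax optimal for every library. If the learner must stay between the smallest and largest candidate predictions, it competes with the best such function, at the same remainder. The construction can also preserve the mean squared error of any initial learner, which gives a doubly robust bound for the functional itself.
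\end{abstract}

\noindent{\bf keywords} Average Treatment Effect, Covariate Balance, Doubly Robust, Model Selection, Oracle Inequality, Rademacher Complexity

\section{Introduction}

When the goal is prediction, cross-validation chooses among learners almost as well as an oracle \citep{vdv2006}. The situation is less clear when the learners estimate nuisance functions and the goal is a functional, such as an average treatment effect, because the bias of the resulting estimator cannot be read off a validation sample. Doubly robust estimators \citep{robins2008,chern2018} offer a way in. If one nuisance function is correct, the target of the estimator does not depend on the other. Sensitivity to the second nuisance function is therefore observable evidence against the first.

Building on \citet{robins2007}, \citet{cui2024} turned this observation into a pseudo-risk and proved an oracle inequality for its cross-validated minimizer. Their bound has two parts. The first is the pseudo-risk of the best candidate, which stays away from zero if all candidates are misspecified. The second grows with the logarithm of the size of both libraries, and is infinite for a continuum of learners.

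In this paper, we remove the first part and replace the second by the best possible quantity. Let $B$ denote the pseudo-risk of one nuisance function, and let $\cR_n$ be the Rademacher complexity of the library for the other. Our main result, Theorem~\ref{thm:main}, gives a learner $\widehat p$ with
\[
E\,B(\widehat p)\le C\,\cR_n^2 .
\]
For $L$ opposing learners, $\cR_n^2$ is at most of order $\log(L)/n$, and it can be far smaller. Theorem~\ref{thm:lower} gives a matching lower bound for each library, so the minimax pseudo-risk is determined up to constants in all cases. The learner $\widehat p$ is not one of the candidates, and Proposition~\ref{prop:select} shows that this is necessary. It can nevertheless be confined to the range of the candidates' predictions, or made at least as accurate as a given candidate.

A small pseudo-risk is a form of covariate balance. Weights that balance a class of functions on the observed sample are well understood \citep{zubi2015,hirshberg2021}. The pseudo-risk, however, is a population quantity. It asks for a function that balances the class on future observations, and the usual generalization bounds would charge for the complexity of the weights as well as that of the class. In learning theory, this population property is called multiaccuracy \citep{hebert2018,kim2019}, and \citet{kim2022} relate it to propensity scoring. For a finite class and a binary response, online algorithms attain it at the order $\log(L)/n$ \citep{gupta2022,haghtalab2023}. That special case of our bound is thus essentially known. For general classes, \citet{hu2022} give sample complexity bounds in terms of metric entropy and fat-shattering dimension, which agree up to polynomial factors in the accuracy. \citet{okoroafor2025} obtain the related, stronger property of omniprediction at a rate nearly linear in the Rademacher complexity of a thresholded class. To our knowledge, the exact Rademacher rate for an arbitrary class and an unknown covariate distribution is new, as are the constrained and the accuracy-preserving versions.

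Our construction combines two known ideas. We predict at a new point by adding it to the sample and solving the in-sample problem, as in \citet{haussler1994}. We then average over nested subsamples and analyze the average by a forward and a reverse martingale, as \citet{aden2023} did for a scalar loss. Here the martingales are indexed by the entire library, and the key step is to bound the reverse martingale by a Rademacher sum without any union bound or chaining.

A separate line of work bounds the error of the functional directly. \citet{gu2026a}, \citet{gu2026b} and \citet{hu2026} determine structure-agnostic rates in the partial linear model, and \citet{vdl2026} study the selection of nuisance functions in off-policy evaluation. These papers do not treat the pseudo-risk. We derive a bound for the functional as a corollary, but do not claim that it sharpens their rates.

\section{A class of doubly robust functionals}

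We observe independent copies of $O$, which includes a covariate $X$. As in \citet{robins2008}, let
\[
H(q,c)=c(X)q(X)h_1(O)+c(X)h_2(O)+q(X)h_3(O)+h_4(O),\qquad \psi(q,c)=E\,H(q,c),
\]
where $h_1,\ldots,h_4$ are known. The true nuisance functions $p$ and $b$ satisfy
\begin{equation}\label{eq:moment}
E\{h_1p(X)+h_2\mid X\}=0,\qquad E\{h_1b(X)+h_3\mid X\}=0,
\end{equation}
and the target is $\psi_0=\psi(p,b)$. Expanding $H$ and using \eqref{eq:moment} gives
\begin{equation}\label{eq:dr}
\psi(q,c)-\psi_0=E[h_1\{q(X)-p(X)\}\{c(X)-b(X)\}].
\end{equation}
For a counterfactual mean, $p=1/\pr(A=1\mid X)$, $b=E(Y\mid A=1,X)$ and $(h_1,h_2,h_3,h_4)=(-A,1,AY,0)$. For the expected conditional covariance of $A$ and $Y$,
\begin{equation}\label{eq:ecc}
H(q,c)=\{A-q(X)\}\{Y-c(X)\}.
\end{equation}

A training sample has produced a library $\cC_p$ of learners for $p$ and a library $\cC_b$ of learners for $b$. We condition on that sample throughout. The libraries may be finite, of sizes $K$ and $L$, or infinite. We take them countable to avoid questions of measurability; a separable library can be replaced by a dense subset.

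\begin{assumption}\label{as:1}
For a known $M\ge1$, the functions $p$, $b$, $h_1,\ldots,h_4$ and all learners are bounded by $M$ in absolute value. Moreover, $h_1\ge0$.
\end{assumption}

Boundedness is also assumed by \citet{cui2024}. The sign condition is additional. The case $h_1\le0$ is covered by changing the sign of $H$, so the condition holds in both examples above and for each arm of an average treatment effect. Remark~\ref{rem:sign} shows that it cannot simply be dropped.

Let $\cG=\{c-c':c,c'\in\cC_b\}$. The pseudo-risk of a function $q$ is
\begin{equation}\label{eq:B}
B(q)=\sup_{c,c'\in\cC_b}\{\psi(q,c)-\psi(q,c')\}^2
=\sup_{g\in\cG}\big(E[g(X)\{h_1q(X)+h_2\}]\big)^2 .
\end{equation}
By \eqref{eq:moment}, $B(p)=0$. The mixed-minimax pseudo-risk of a pair of learners is the sum of \eqref{eq:B} and its analogue with the roles of $p$ and $b$ exchanged. The two terms are minimized separately. We treat the first, and every statement below applies to the second by symmetry.

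\section{Challenges of selecting a single learner}

For one sample split with a validation sample of order $n$, the best rate in Theorem~5.1 of \citet{cui2024} takes the form
\begin{equation}\label{eq:old}
E\,B(p_{\widehat k})\le(1+2\delta)\min_{k}B(p_k)+C\,\frac{(1+\delta)^2}{\delta}\,\frac{\log(1+KL^2)}{n},\qquad\delta>0 .
\end{equation}
Their statement has on the left the perturbation at the empirically worst pair $(c,c')$, which is at most $B(p_{\widehat k})$. We always work with $B$ itself. For convenience, our validation sample has size $3n$.

One might hope to improve \eqref{eq:old} by a better selector, or by stacking the learners with data-driven weights. Neither is possible in general.

\begin{proposition}\label{prop:select}
Consider \eqref{eq:ecc}. Let $K\ge2$, $\Delta^2=\min\{1/2,\log(K)/(12n)\}$ and $\delta\ge\Delta$. There are libraries of sizes $K$ and $L=2$ with the following property. For every rule $\widehat\theta$ with values in the probability simplex, some law satisfying Assumption~\ref{as:1} with $M=1$ has
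\[
E\,B\Big(\sum_k\widehat\theta_kp_k\Big)\ge(1+\delta)\min_kB(p_k)+\Big(1+\frac1\delta\Big)\frac{\Delta^2}{40}.
\]
\end{proposition}

The oracle term, the factor $1/\delta$ and the factor $\log K$ are thus intrinsic to rules that use the same weights at every covariate value. In the same example, the learner of the next section attains a pseudo-risk of order $1/n$, for any $K$.

\section{Local selection via nested balancing}

\subsection{A balancing criterion}

The procedure has three inputs. The first is an envelope, that is, two measurable functions $-M\le p_-\le p_+\le M$. It defines the class
\[
\cQ=\{q\text{ measurable}:\ p_-(x)\le q(x)\le p_+(x)\text{ for all }x\}.
\]
The \emph{library envelope} takes $p_-$ and $p_+$ to be the pointwise infimum and supremum of $\cC_p$. Then $\cQ$ contains every learner, every stack of learners, and every rule that uses different learners at different $x$. The \emph{full envelope} takes $p_\pm=\pm M$, and then $p\in\cQ$. The second input is an initial learner $\widetilde p$ with $|\widetilde p|\le M$, obtained from the training sample. The third is a tolerance $\tau\ge0$.

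Write the validation sample as $O'_1,\ldots,O'_n$ and $O_1,\ldots,O_{2n}$. The tolerance may depend on the first part. From the first part, compute
\[
\widehat\mu(g)=\frac1n\sum_{i=1}^nh_2(O'_i)g(X'_i),\qquad g\in\cG .
\]
In the second part, draw independent marks $D_i\in\{0,1\}$ with $\pr(D_i=1\mid O_i)=h_1(O_i)/M$, and set $V_i=(X_i,D_i)$. Then $E\{MD_if(X_i)\}=E\{h_1f(X)\}$ for every bounded $f$.

Given $t$ marked points $(x_1,d_1),\ldots,(x_t,d_t)$, define the imbalance of a vector $w\in\mathbb R^t$ by
\[
\Delta_t(w)=\sup_{g\in\cG}\Big|\frac Mt\sum_{i=1}^td_iw_ig(x_i)+\widehat\mu(g)\Big| .
\]
Let $\Delta_t^*$ be its minimum over the box $\prod_i[p_-(x_i),p_+(x_i)]$. The \emph{balancing solution} for these points is the vector $w$ in the box that solves
\begin{equation}\label{eq:program}
\text{minimize }\ \sum_{i=1}^t\{w_i-\widetilde p(x_i)\}^2\quad\text{subject to }\ \Delta_t(w)\le\Delta_t^*+\tau .
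\end{equation}
This is a Euclidean projection onto a nonempty compact convex set. The solution is therefore unique, and permuting the points permutes its coordinates. It is measurable in the data by the measurable maximum theorem.

\subsection{The nested estimator}

Program \eqref{eq:program} assigns values only to the points it is given. For $t=n+1,\ldots,2n$ and any $x$, let $f_t(x)$ be the last coordinate of the balancing solution for
\[
V_1,\ldots,V_{t-1},\ (x,1).
\]
The proposed learner is
\begin{equation}\label{eq:phat}
\widehat p(x)=\frac1n\sum_{t=n+1}^{2n}f_t(x).
\end{equation}
It belongs to $\cQ$. With a finite library envelope, $\widehat p(x)$ is a weighted average of the smallest and the largest prediction at $x$. Since $H$ is affine in $q$, selecting one of these two learners at random for each new observation, with those weights, gives the same pseudo-risk. In this sense \eqref{eq:phat} is a selector that is allowed to look at the covariates.

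\section{Theoretical results}

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent uniform signs. Define
\[
\cR_n^2=E\sup_{g\in\cG}\Big\{\frac1n\sum_{i=1}^n\varepsilon_ig(X_i)\Big\}^2,\qquad
\overline\cR_n^{\,2}=\sup_{x_1,\ldots,x_n}E\sup_{g\in\cG}\Big\{\frac1n\sum_{i=1}^n\varepsilon_ig(x_i)\Big\}^2 .
\]
The first is the squared Rademacher complexity under the actual covariate law, and $\cR_n\le\overline\cR_n$. All proofs are in the Appendix.

\subsection{The best attainable pseudo-risk}

We begin with a benchmark that applies to all procedures, whether or not they use the learners in $\cC_p$.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:ecc}, and let $\cC_b$ be any library of uniformly bounded functions. Every estimator $\check p$ based on $3n$ observations satisfies
\[
\sup E\,B(\check p)\ge\overline\cR_n^{\,2}/144,
\]
where the supremum is over all laws with $|A|\le1$ and $|Y|\le1$.
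\end{theorem}

The library in Theorem~\ref{thm:lower} is given in advance. It is not constructed to be difficult.

\subsection{Excess risk bound of the proposed learner}

The following is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:1}, for any envelope, initial learner and tolerance,
\begin{equation}\label{eq:main}
\{E\,B(\widehat p)\}^{1/2}\le\inf_{q\in\cQ}B(q)^{1/2}+(E\tau^2)^{1/2}+12M^2\cR_n .
\end{equation}
In particular, the following hold with $\tau=0$.
\begin{enumerate}
\item[(i)] For every $\delta>0$,
\[
E\,B(\widehat p)\le(1+\delta)\inf_{q\in\cQ}B(q)+144M^4(1+1/\delta)\,\cR_n^2 .
\]
\item[(ii)] If $p\in\cQ$, as is always the case for the full envelope, then
\[
E\,B(\widehat p)\le144M^4\,\cR_n^2 .
\]
\end{enumerate}
\end{theorem}

With the library envelope, part (i) improves both terms of \eqref{eq:old}. The comparison is with a larger class than $\cC_p$, and the remainder does not involve $\cC_p$ at all. Part (ii) removes the oracle term. It needs no learner to be consistent, and with the library envelope it applies as soon as the candidates bracket $p$ at each $x$. By Theorem~\ref{thm:lower} and part (ii), the minimax pseudo-risk in model \eqref{eq:ecc} lies between $\overline\cR_n^{\,2}/144$ and $144M^4\overline\cR_n^{\,2}$, for every library.

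Standard maximal inequalities \citep[Chapter~2]{vdvw1996} give the following orders, with constants depending on $M$.
\begin{itemize}
\item For $L\ge2$ learners with $\max_{g\in\cG}Eg(X)^2\le\sigma^2$, we have $\cR_n^2\lesssim\sigma^2\log(L)/n+\{\log(L)/n\}^2$. This is $o(1/n)$ when the learners approach one another fast enough.
\item For a VC-subgraph library of dimension $d$, we have $\cR_n^2\lesssim d/n$.
\item For a H\"older ball of smoothness $s$ on $[0,1]^d$, we have $\cR_n^2\lesssim n^{-1}$ if $s>d/2$, and $\cR_n^2\lesssim n^{-2s/d}$ if $s<d/2$, with constants depending also on $s$ and $d$. Applying a bound of order $\log(L)/n$ to a uniform net gives only $n^{-2s/(2s+d)}$.
\end{itemize}

The proof writes the population imbalance of $\widehat p$ as the average in-sample imbalance plus two martingales. The first arises when the points $V_t$ are revealed in order. The second arises when they are removed from the pooled sample in reverse order. The multipliers in both are bounded, but can otherwise be arbitrarily complex functions of the data. We show that each martingale is dominated, in the convex order, by a Rademacher sum. This is why the complexity of the balancing solution never appears.

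\begin{remark}
The multi-fold pseudo-risk of \citet{cui2024} is a maximum of averages over splits, and is at most the average of the pseudo-risks of the splits. Part (ii) therefore extends to any number of splits. In the class of \citet{rotnitzky2021}, $h_2g(X)$ is replaced by a linear functional of $g$. Only $\widehat\mu$ changes, and the proof of \eqref{eq:main} goes through with $8M^2\cR_n+2\{E\sup_g|\widehat\mu(g)-E\widehat\mu(g)|^2\}^{1/2}$ as the last term.
\end{remark}

\begin{remark}\label{rem:sign}
Without a sign condition, part (ii) fails for every estimator with values in $[-M,M]$. Let $X$ be uniform on $N$ points, let $h_1=s(X)$ for a function $s$ with independent uniform signs as values, and let $h_2=-1$, $h_3=0$ and $\cC_b=\{0,1\}$. Then $p=s$ and $B(q)^{1/2}=|1-E\{s(X)q(X)\}|$. At most $3n$ of the signs are observed, so the mean of $B(\check p)^{1/2}$ is at least $1-3nM/N$, and $N$ is arbitrary.
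\end{remark}

\subsection{Double robustness of the proposed learner}

A function can have a small pseudo-risk and still be far from $p$. A positive tolerance prevents the procedure from making the initial learner worse. Write $\|f\|_h^2=E\{h_1f(X)^2\}$. Let $\Delta_t(p)$ be the imbalance of $\{p(X_1),\ldots,p(X_t)\}$ at the points $V_1,\ldots,V_t$, and put
\[
\pi=\max_{n<t\le2n}\pr\{\Delta_t(p)>\tau\},\qquad
\widehat\cR=E_\varepsilon\sup_{g\in\cG}\Big|\frac1n\sum_{i=1}^n\varepsilon_ig(X'_i)\Big| .
\]

\begin{theorem}\label{thm:acc}
Suppose that Assumption~\ref{as:1} holds and $p\in\cQ$. Then
\[
E\|\widehat p-p\|_h^2+E\|\widehat p-\widetilde p\|_h^2\le\|\widetilde p-p\|_h^2+8M^3\pi .
\]
For $u>0$, the data-driven tolerance $\tau=4M^2\widehat\cR+15M^3(u/n)^{1/2}$ gives
\[
\pi\le e^{-u},\qquad\{E\,B(\widehat p)\}^{1/2}\le16M^2\cR_n+15M^3(u/n)^{1/2}.
\]
\end{theorem}

With $u=\log n$, the mean squared error of the initial learner is preserved with leading constant one, up to $O(1/n)$, however large $\cC_b$ is.

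Now take any $\widetilde b\in\cC_b$, and let $\widehat\psi$ be the average of $H(\widehat p,\widetilde b)$ over $n$ further independent observations. Let $d_b$ be the $\|\cdot\|_h$-distance from $b$ to the convex hull of $\cC_b$.

\begin{corollary}\label{cor:dr}
Under the conditions of Theorem~\ref{thm:acc}, with $n\ge3$ and the data-driven tolerance for $u=\log n$,
\[
\{E(\widehat\psi-\psi_0)^2\}^{1/2}\le\|\widetilde p-p\|_h\,d_b+16M^2\cR_n+25M^3\{\log(n)/n\}^{1/2}.
\]
\end{corollary}

No selection from $\cC_b$ is needed: every $\widetilde b$ inherits the accuracy of the best stack of learners. The initial learner can be chosen on a held-out part of the training sample with the loss $h_1q(X)^2+2h_2q(X)$, whose excess risk is $\|q-p\|_h^2$. If $\log K=o(n)$, this choice is consistent whenever some candidate is \citep{vdv2006}. Hence, if also $\cR_n\to0$, the estimator $\widehat\psi$ is consistent as soon as either library contains a consistent learner. With the full envelope, this requires neither the monotonicity nor the bracketing condition used in Theorem~5.2 of \citet{cui2024}.

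\section{Inference and remaining challenges}

Given $\widehat p$, the estimator $\widehat\psi$ is a mean of bounded independent terms. If $p\in\cQ$, the proof of Corollary~\ref{cor:dr} shows that its conditional bias has root mean square at most
\begin{equation}\label{eq:bias}
(E\tau^2)^{1/2}+12M^2\cR_n+d_b\big(\|\widetilde p-p\|_h^2+8M^3\pi\big)^{1/2}.
\end{equation}
Suppose that \eqref{eq:bias} is $o(n^{-1/2})$ and that the conditional variance of $H(\widehat p,\widetilde b)$ is bounded away from zero. Then the Berry--Esseen theorem, applied conditionally, validates the usual Wald interval. With $\tau=0$ and the full envelope, \eqref{eq:bias} is $o(n^{-1/2})$ whenever $\cR_n$ and $d_b$ are, whatever the quality of $\cC_p$.

Three limitations remain. The lower bound is a worst case over covariate laws, and we do not claim that $\cR_n$ is optimal at each fixed law. The pseudo-risk of $\widehat p$ is taken over the given library $\cC_b$, which need not contain the corresponding estimator of $b$. Finally, evaluating \eqref{eq:phat} at a point requires $n$ balancing problems. Drawing one $t$ at random for each new observation leaves the pseudo-risk unchanged and needs only one, but we have not studied numerical performance.

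\appendix
\section{Appendix}

Write $v(x)=\{g(x)\}_{g\in\cG}$, and let $\nG{\cdot}$ be the supremum norm over $\cG$. Expectations of such vectors are taken coordinatewise. For a real random variable $Z$, write $\|Z\|_2=(EZ^2)^{1/2}$. The two lemmas below concern vectors in $\mathbb R^m$. We apply them with $F$ equal to the supremum norm, or its square, over finite subsets of $\cG$, and pass to $\cG$ by monotone convergence.

We use two elementary facts. First, if $\Psi$ is convex, $z$ is a vector and $|a|\le\Lambda$, then
\begin{equation}\label{eq:contract}
E\,\Psi(a\varepsilon_1z)\le E\,\Psi(\Lambda\varepsilon_1z),
\end{equation}
because $s\mapsto E\,\Psi(s\varepsilon_1z)$ is even and convex. Second, $\cR_t$ is nonincreasing in $t$, and so is its first-moment version. Indeed, an average of $t+1$ terms is the average of its leave-one-out averages, and Minkowski's inequality applies.

\subsection{Two comparison lemmas}

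The first lemma is a symmetrization argument of the kind used by \citet{rakhlin2011}.

\begin{lemma}\label{lem:forward}
Let $X_1,\ldots,X_n$ be identically distributed and adapted to a filtration $(\cF_t)$, with $X_t$ independent of $\cF_{t-1}$. Let $a_t$ be $\cF_t$-measurable with $|a_t|\le\Lambda$, let $v$ be bounded, and put $\xi_t=a_tv(X_t)$. For every convex $F:\mathbb R^m\to\mathbb R$,
\[
E\,F\Big[\sum_{t=1}^n\{\xi_t-E(\xi_t\mid\cF_{t-1})\}\Big]\le E\,F\Big\{2\Lambda\sum_{t=1}^n\varepsilon_tv(X_t)\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_{t-1}$, and let $\xi_t'$ be an independent copy of $\xi_t$ under the conditional law. For convex $\Psi$, Jensen's inequality, convexity and \eqref{eq:contract} give
\[
E\,\Psi(\xi_t-E\xi_t)\le E\,\Psi(\xi_t-\xi_t')\le\tfrac12E\,\Psi(2\xi_t)+\tfrac12E\,\Psi(-2\xi_t)\le E\,\Psi\{2\Lambda\varepsilon_tv(X_t)\}.
\]
The law of $\varepsilon_tv(X_t)$ does not depend on the conditioning. Let $S_t$ be the sum of the first $t$ martingale differences, and let $X_1^*,\ldots,X_n^*$ be fresh independent copies of $X_1$. Apply the display with
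\[
\Psi(z)=E\Big[F\Big\{S_{t-1}+z+2\Lambda\sum_{j>t}\varepsilon_jv(X_j^*)\Big\}\,\Big|\,\cF_{t-1}\Big].
\]
It shows that $E\,F\{S_t+2\Lambda\sum_{j>t}\varepsilon_jv(X_j^*)\}$ is nonincreasing in $t$. Compare $t=n$ with $t=0$.
\end{proof}

The second lemma treats sampling without replacement, with multipliers that depend arbitrarily on the points that remain. The potential in its last step is familiar from transductive online learning \citep{cesa2011}.

\begin{lemma}\label{lem:reverse}
Let $N=2n$ and $v_1,\ldots,v_N\in\mathbb R^m$. For each $S\subseteq\{1,\ldots,N\}$ and $i\in S$, let $a(S,i)$ be a number with $|a(S,i)|\le\Lambda$. Set $S_N=\{1,\ldots,N\}$. For $t=N,\ldots,n+1$, draw $I_t$ uniformly from $S_t$ and set $S_{t-1}=S_t\setminus\{I_t\}$. Put
\[
Z=\sum_{t=n+1}^N\Big\{a(S_t,I_t)v_{I_t}-\frac1t\sum_{i\in S_t}a(S_t,i)v_i\Big\}.
\]
Then $E\,F(Z)\le E\,F(2\Lambda\sum_{i=1}^N\varepsilon_iv_i)$ for every convex $F:\mathbb R^m\to\mathbb R$.
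\end{lemma}

\begin{proof}
\emph{Step 1: generating the removals by coin tosses.} At stage $t$, draw an index uniformly from $S_t$ and toss a fair coin with faces $\pm1$. Repeat independently until the coin shows $+1$. The last index drawn is $I_t$, and the earlier draws of that stage are called rejections. Rejected indices stay in the set.

Given $S_t$, the index $I_t$ is uniform and independent of the rejections. Hence $\cI=(I_N,\ldots,I_{n+1})$ has the required law. Given $\cI$, the lists of rejections at different stages are independent. The list at stage $t$ has length $j$ with probability $2^{-j-1}$, and its entries are independent and uniform on $S_t$. Still given $\cI$, a fixed $i\in S_t$ therefore escapes rejection at stage $t$ with probability
\[
\sum_{j\ge0}2^{-j-1}(1-1/t)^j=\frac t{t+1}.
\]
It has not been drawn at any of the stages $N,\ldots,t+1$ with probability
\[
\prod_{s=t+1}^N\frac s{s+1}=\frac{t+1}{N+1}.
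\]

\emph{Step 2: representing $Z$ as a conditional mean.} Build a vector $W$, starting from zero. When an index $i$ is drawn for the first time, say at stage $t$ and with coin value $\sigma$, add
\[
\sigma\,\frac{N+1}t\,a(S_t,i)\,v_i .
\]
Later draws of $i$ add nothing. By Step 1, given $\cI$, the first draw of $i\in S_t$ occurs at stage $t$ with $\sigma=-1$ with probability $1/(N+1)$. It occurs at stage $t$ with $\sigma=+1$ with probability $1(i=I_t)\,t/(N+1)$. Thus $E(W\mid\cI)=Z$, and Jensen's inequality gives $E\,F(Z)\le E\,F(W)$.

\emph{Step 3: comparing $W$ with a Rademacher sum.} Let $W_j$ be the value of $W$ after $j$ draws, and let $U_j$ be the set of indices not yet drawn. Both are held fixed after the last draw. Define
\[
\Phi_j=E_\varepsilon F\Big(W_j+2\Lambda\sum_{i\in U_j}\varepsilon_iv_i\Big).
\]
Drawing an old index leaves $\Phi_j$ unchanged. Drawing a new index $i$ replaces $2\Lambda\varepsilon_iv_i$ by $\sigma wv_i$. Here $w$ is determined before the fair coin $\sigma$ is tossed, and $|w|\le\Lambda(2n+1)/(n+1)\le2\Lambda$. By \eqref{eq:contract}, $(\Phi_j)$ is a supermartingale. It is bounded and the draws end almost surely, so $E\Phi_\infty\le\Phi_0$. Finally, $F(W)\le\Phi_\infty$ by Jensen's inequality, and $\Phi_0$ is the claimed bound.
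\end{proof}

\subsection{Proof of Proposition~\ref{prop:select}}

Let $X\in\{-1,1\}^K$, $p_k(x)=x_k$ and $\cC_b=\{0,1\}$. Put $\kappa=1-2^{-1/4}$ and $a=\kappa\Delta/\delta\le1$. Let $Y=0$, and let $A\in\{-1,1\}$ be independent of $X$ with mean $-a$. Under $P_0$, the coordinates of $X$ are independent with mean $\Delta$. The law $P_j$ differs only in that coordinate $j$ has mean zero. Under $P_j$,
\[
B\Big(\sum_k\theta_kp_k\Big)=\{a+\Delta(1-\theta_j)\}^2,\qquad\min_kB(p_k)=a^2 .
\]
Let $\ell_j$ be the likelihood ratio of $3n$ observations under $P_j$ relative to $P_0$. Then
\[
E_0\ell_j^2=(1-\Delta^2)^{-3n}\le e^{6n\Delta^2}\le K^{1/2}.
\]
Since $\sum_j\widehat\theta_j^{\,2}\le1$, the Cauchy--Schwarz and Jensen inequalities give
\[
\frac1K\sum_jE_j\widehat\theta_j=\frac1KE_0\sum_j\widehat\theta_j\ell_j\le\frac1K\Big(\sum_jE_0\ell_j^2\Big)^{1/2}\le K^{-1/4}.
\]
Hence $E_j(1-\widehat\theta_j)\ge\kappa$ for some $j$, and under that law the expected pseudo-risk is at least $(a+\kappa\Delta)^2$. Now $(a+\kappa\Delta)^2-(1+\delta)a^2=\kappa^2\Delta^2(1+1/\delta)$, and $\kappa^2>1/40$. \qed

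\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $x_1,\ldots,x_n$ and extend the list arbitrarily to $N=6n$ points, with repetitions allowed. For $s\in\{-1,1\}^N$, let $P_s$ be the law of $(X,A,Y)=(x_I,s_I,0)$, where $I$ is uniform on $\{1,\ldots,N\}$. Under $P_s$,
\[
B(q)=\nG{\frac1N\sum_{i=1}^N\{q(x_i)-s_i\}v(x_i)}^2 .
\]
Draw $s$ uniformly, and let $U$ be the set of indices that do not occur in the sample. Given the sampled indices, their signs and any randomization used by the estimator, the signs $(s_i)_{i\in U}$ remain independent and uniform. For a symmetric vector $Z$ and a fixed $z$, convexity gives $E\nG{z+Z}^2\ge E\nG{Z}^2$. Therefore
\[
E\,B(\check p)\ge N^{-2}E\nG{\sum_{i\in U}s_iv(x_i)}^2 .
\]
The set $U$ is independent of $s$, and it contains each index with the same probability $(1-1/N)^{3n}\ge1/2$. Apply Jensen's inequality first to $U$ and then to $s_{n+1},\ldots,s_N$. This gives
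\[
E\,B(\check p)\ge\frac1{4N^2}E\nG{\sum_{i=1}^ns_iv(x_i)}^2=\frac1{144}E\nG{\frac1n\sum_{i=1}^ns_iv(x_i)}^2 .
\]
The worst-case risk is at least this average risk. Take the supremum over $x_1,\ldots,x_n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mu=E\{h_2v(X)\}$, so that $B(q)^{1/2}=\nG{E\{h_1q(X)v(X)\}+\mu}$. Let $w^t$ be the balancing solution for $V_1,\ldots,V_t$. By the definition of $f_t$, we have $D_tw_t^t=D_tf_t(X_t)$. For $n<t\le2n$, set
\[
\xi_t=MD_tw_t^t\,v(X_t),\qquad
\alpha_t=E(\xi_t\mid\cF_{t-1}),\qquad
\beta_t=\frac Mt\sum_{i=1}^tD_iw_i^t\,v(X_i),
\]
where $\cF_t$ is generated by $O_1',\ldots,O_n'$ and $V_1,\ldots,V_t$. The function $f_t$ is determined by $\cF_{t-1}$. Hence $\alpha_t=E\{h_1f_t(X)v(X)\}$, where the expectation is over a new observation with $f_t$ held fixed. It follows that $B(\widehat p)^{1/2}=\nG{n^{-1}\sum_t\alpha_t+\mu}$, and so
\begin{equation}\label{eq:decomp}
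B(\widehat p)^{1/2}\le\frac1n\nG{\sum_t(\xi_t-\alpha_t)}+\frac1n\nG{\sum_t(\xi_t-\beta_t)}+\frac1n\sum_t\nG{\beta_t+\widehat\mu}+\nG{\widehat\mu-\mu}.
\end{equation}
We bound the $\|\cdot\|_2$ norm of each term.

\emph{First and last terms.} The multiplier $MD_tw_t^t$ is bounded by $M^2$, so Lemma~\ref{lem:forward} bounds the first term by $2M^2\cR_n$. The same lemma, with multipliers $h_2(O_i')$, bounds the last term by $2M\cR_n$.

\emph{Second term.} Its law does not change if $V_1,\ldots,V_{2n}$ are rearranged by an independent uniform permutation $\varpi$. Condition on the unpermuted $V_i$ and on $O_1',\ldots,O_n'$. For a set $S$ of indices, let $w^S$ be the balancing solution for $(V_i)_{i\in S}$. It does not depend on the order in which these points are listed. Put
\[
a(S,i)=MD_iw_i^S,\qquad v_i=v(X_i),\qquad I_t=\varpi(t),\qquad S_t=\{\varpi(1),\ldots,\varpi(t)\}.
\]
For the permuted sample, $\sum_t(\xi_t-\beta_t)$ is exactly the vector $Z$ of Lemma~\ref{lem:reverse}, with $\Lambda=M^2$. Apply that lemma and then average over the $V_i$. The second term is at most $n^{-1}\cdot2M^2\cdot2n\cR_{2n}\le4M^2\cR_n$.

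\emph{Third term.} Fix $q\in\cQ$. The vector $\{q(X_1),\ldots,q(X_t)\}$ lies in the box, so its imbalance is at least $\Delta_t^*$. By the constraint in \eqref{eq:program},
\begin{align*}
\nG{\beta_t+\widehat\mu}=\Delta_t(w^t)\le{}&\tau+B(q)^{1/2}+\nG{\widehat\mu-\mu}\\
&+\nG{\frac Mt\sum_{i=1}^tD_iq(X_i)v(X_i)-E\{h_1q(X)v(X)\}} .
\end{align*}
By Lemma~\ref{lem:forward}, the last summand has $\|\cdot\|_2$ norm at most $2M^2\cR_t\le2M^2\cR_n$. The third term of \eqref{eq:decomp} is therefore at most $\|\tau\|_2+B(q)^{1/2}+(2M+2M^2)\cR_n$.

Adding the four bounds gives
\[
\{E\,B(\widehat p)\}^{1/2}\le B(q)^{1/2}+\|\tau\|_2+(8M^2+4M)\cR_n .
\]
Since $M\ge1$, taking the infimum over $q$ proves \eqref{eq:main}. Part (i) follows from $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$, and part (ii) from $B(p)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:acc}}

The imbalance involves only the coordinates with $D_i=1$. Program \eqref{eq:program} therefore separates, and those coordinates of $w^t$ form the projection of $\{\widetilde p(X_i)\}_{D_i=1}$ onto a closed convex set. If $\Delta_t(p)\le\tau$, this set contains $\{p(X_i)\}_{D_i=1}$. The Pythagorean inequality for projections then gives
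\[
\frac Mt\sum_{i=1}^tD_i\big[\{w_i^t-p(X_i)\}^2+\{w_i^t-\widetilde p(X_i)\}^2\big]\le\frac Mt\sum_{i=1}^tD_i\{\widetilde p(X_i)-p(X_i)\}^2 .
\]
In any case the left side is at most $8M^3$. By exchangeability, all its summands have the same mean as the one with $i=t$. Since $D_tw_t^t=D_tf_t(X_t)$, the left side has mean $E\|f_t-p\|_h^2+E\|f_t-\widetilde p\|_h^2$. The right side has mean $\|\widetilde p-p\|_h^2$. Averaging over $t$ and using convexity proves the first claim.

For the second claim, \eqref{eq:moment} gives $E\{h_1p(X)v(X)\}+\mu=0$. Lemma~\ref{lem:forward}, with $F$ the norm, then yields
\[
E\Delta_t(p)\le(2M^2+2M)E\widehat\cR\le4M^2E\widehat\cR .
\]
Thus $G=\Delta_t(p)-4M^2\widehat\cR$ has nonpositive mean. Every $g\in\cG$ satisfies $|g|\le2M$. Changing one $V_i$ changes $G$ by at most $4M^3/t$, and changing one $O_i'$ changes it by at most $4M^2/n+16M^3/n\le20M^3/n$. The squares of these bounds sum to at most $416M^6/n$. The bounded differences inequality \citep{mcdiarmid1989} gives
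\[
\pr\{G>15M^3(u/n)^{1/2}\}\le\exp(-450u/416)\le e^{-u}.
\]
Finally, $\|\widehat\cR\|_2\le\cR_n$ by Jensen's inequality, so the bound on the pseudo-risk follows from \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:dr}}

Let $c$ lie in the convex hull of $\cC_b$. Then $\widetilde b-c$ is a convex combination of elements of $\cG$, so $|\psi(\widehat p,\widetilde b)-\psi(\widehat p,c)|\le B(\widehat p)^{1/2}$. By \eqref{eq:dr} and the Cauchy--Schwarz inequality, $|\psi(\widehat p,c)-\psi_0|\le\|\widehat p-p\|_h\|c-b\|_h$. Taking the infimum over $c$ gives
\[
|\psi(\widehat p,\widetilde b)-\psi_0|\le B(\widehat p)^{1/2}+d_b\|\widehat p-p\|_h .
\]
Together with Theorems~\ref{thm:main} and~\ref{thm:acc}, this proves \eqref{eq:bias}. Since $|H|\le4M^3$, the sampling error of $\widehat\psi$ has root mean square at most $4M^3n^{-1/2}$. Also $d_b\le2M^{3/2}$ and $\pi\le1/n$. Hence
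\[
\|\widehat\psi-\psi_0\|_2\le\|\widetilde p-p\|_hd_b+16M^2\cR_n+15M^3\{\log(n)/n\}^{1/2}+(4+4\sqrt2)M^3n^{-1/2},
\]
and the claim follows because $\log n\ge1$. \qed

\end{document}
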